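\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Polynomial-Time Asymmetric Communication with Bounded Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A client wants to send a server $n$ characters from an alphabet of polynomial size. Only the server has the compression model, which predicts each character from the previous $w$ and would encode the string in $B$ bits. We show that, for any fixed $\epsilon>0$ and with shared random bits, the client can transmit a single stream from which the server recovers the string, with high probability and in polynomial time, after $(1+\epsilon)B+O(\sqrt{nw}\log^2 n)$ bits. For servers that make polynomially many black-box queries to the model, the additive term is optimal to within the $\log^2 n$ factor, even if $o(w/\log n)$ rounds are allowed. For binary strings, $O(w+\log n)$ rounds reduce it to $O(\log n)$. If the model is instead an explicit probabilistic automaton of polynomial size, then a single stream of $(1+\epsilon)kB+O(n^{1/(k+1)}\log^3 n)$ bits suffices, for any fixed integer $k\geq1$.
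\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; query complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A server that has received many files can build a much better model of them than any one of its clients can. Adler and Maggs~\cite{AM01} showed how a server that knows a distribution can help a client upload a sample from it. Gagie~\cite{Gag05} removed the need for a known distribution, by converting dynamic instantaneous compression algorithms to single-round protocols in which the server sends the top of its current code-tree.

These protocols are best suited to short messages. When the message is an $n$-bit file, each of the earlier protocols in Table~\ref{results} either has a bound on its rounds that grows almost linearly with the entropy, or makes the server do superpolynomial work. Hashing gives short transmissions in great generality~\cite{Koz15,BZ19}, but leaves the server with an exhaustive search. We ask whether a client that knows nothing about the model can upload a long string at nearly the model's compression rate, in one round and in polynomial time.

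We answer this question for models that predict each character from the previous $w$. Examples are Markov models, context trees and language models with a sliding window. The model may depend arbitrarily on what other clients have sent, and it may be far too large to transmit. Suppose it would encode the client's string in $B$ bits. In Section~\ref{hashing} we give a randomized protocol with which, for any fixed $\epsilon>0$ and alphabet of polynomial size, the client sends $(1+\epsilon)B+O(\sqrt{nw}\log^2n)$ bits. This holds with high probability for each individual string. The server sends only random bits and a signal to stop, and it consults the model once per character. In Section~\ref{automata} we extend the protocol to explicit finite-state models, for which the additive term can be traded against the leading factor.

In Section~\ref{interaction} we prove that the square root is necessary when the model is a black box. No protocol with polynomially many queries and $o(w/\log n)$ rounds achieves $O(B)+o(\sqrt{nw})$ bits, however much the server sends. On the other hand, for binary strings $O(w+\log n)$ rounds suffice for $(1+\epsilon)B+O(\log n)$ bits. Thus, when $w=\omega(\log n)$ and up to logarithmic factors, the overhead is $\sqrt{nw}$ for every number of rounds below $w$, and then it disappears.

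\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c|c}
References & Bits sent by client & Rounds & Server's work\\ \hline
\cite{AM01,LH02} & $1.09H+1$ & $1.09H+1$ & polynomial\\
\cite{AM01} & $O(H+1)$ & $O(1)$ & exponential in $n$\\
\cite{WAF01} & $H+2$ & $(H+1)/k+2$ & exponential in $k$\\
\cite{Gag05} & $kH+O(k)$ & 1 & exponential in $n/k$\\ \hline
Section~\ref{hashing} & $(1+\epsilon)H+O(\sqrt{nw}\log^2n)$ & $O(1)$ & polynomial\\
Section~\ref{interaction} & $(1+\epsilon)H+O(\log n)$ & $O(w+\log n)$ & polynomial
\end{tabular}
\end{center}
\caption{Expected costs of sending an $n$-bit string drawn from a distribution with entropy $H$ that the server knows. The first four protocols apply to any distribution; the work shown for the third and fourth is that of writing the server's transmissions. The last two require contexts of length $w$ and a fixed $\epsilon>0$.}
\label{results}
\end{table}

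The closest earlier result we know is by Guruswami, Nakkiran and Sudan~\cite{GNS18}. They compress a hidden Markov source linearly to within $\epsilon n$ bits of its entropy, by arranging the string in a matrix and decoding one column at a time, as we do. Their encoder is built from the source, and $n$ must exceed a polynomial in the mixing time and $1/\epsilon$. Shuval and Tal~\cite{ST18} gave polar codes whose rates are asymptotically optimal over families of hidden Markov processes that forget their initial states. We need no stationarity or mixing, and our bounds remain useful when $B$ is polynomially smaller than $n$. Encoders without a model have also been studied experimentally, with graphical models~\cite{HW14} and language models~\cite{Sam26} at the decoder. Our protocols are not practical competitors to these, since the exponents of their running times grow with $1/\epsilon$.

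\section{Staggered hashing and asymmetric communication}
\label{hashing}

The client has a string $S=s_1\cdots s_n$ over an alphabet of size $\sigma$, where $n,\sigma\geq2$ are known to both parties. The server has a \emph{predictor}: given a position $i$ and the preceding characters, it returns probabilities $p_i(a)$ for the next character, with $\sum_ap_i(a)\leq1$. These are rational numbers of polynomial length. The \emph{code length} of $S$ is $\sum_i\log(1/p_i(s_i))$, where logarithms are binary. By Kraft's Inequality, an instantaneous compression algorithm gives a predictor whose code length is the length of its encoding.

A predictor has \emph{order $w$} if $p_i$ depends only on $i$ and the previous $w$ characters. It is \emph{$T$-segmented} if, when $S$ is cut into consecutive segments of length $T$, $p_i$ depends only on $i$ and the earlier characters of the same segment. Any dynamic compression algorithm becomes $T$-segmented if, at the start of each segment, we restore the state it had before reading $S$. We assume $1\leq w,T\leq n$.

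In a \emph{streaming protocol} the parties share random bits, drawn after $S$ and the model are fixed; the server may simply send them. The client transmits a stream that depends only on $S$, these bits and the protocol's parameters, until the server tells it to stop. Neither party needs to know the code length. If the server does know a bound on it, then it can announce in advance how many bits it wants, and the protocol takes a single round.

\begin{thm}
\label{conversion}
Fix $0<\epsilon<1$ and let $L\geq\log(n\sigma)$ be an integer. There is a streaming protocol with the following property. For any $S$ and any $T$-segmented predictor, with probability at least $1-2^{-L}$ the server recovers $S$ after receiving at most $(1+\epsilon)B+O(TL^3)$ bits and making $n$ queries, where
\[B=\sum_{i=1}^n\min\left(\log\frac1{p_i(s_i)},\,L\right)\]
is at most the code length. The protocol uses $O(nL^3)$ random bits and $2^{O(L/\epsilon^3)}$ time.
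\end{thm}

The difficulty is that the client does not know which characters will surprise the server. The server does not know either, until it has decoded what precedes them. We therefore decode all the segments in parallel, starting each at a random time, so that surprises arrive at a nearly constant rate. Staggered layers have been used to average over unknown channels~\cite{Fos96,HU14}. To decode the characters that fall due together, we scatter them into groups small enough to search, as in~\cite{Smi07}. We use hashes for which a parent and one child determine the other child, as in~\cite{SNT04}.

Let $\delta=1/\lceil20/\epsilon\rceil$ and
\[K=L/\delta\ ,\qquad R=64L/\delta^3\ ,\qquad Y=RK\ .\]
Notice that $K\geq20L\geq40$. We use the following form of Chernoff's bound: if $Z$ is a sum of independent variables in $[0,L]$ and $\mathrm E[Z]\leq\mu$, then for $t>0$,
\begin{equation}
\label{chernoff}
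\Pr[Z\geq\mu+t]\leq\exp\left(-\frac{t^2}{(2\mu+t)L}\right)\ .
\end{equation}

Suppose the client has at most $n$ characters, which we call items. For each item, the server assigns each possible value $a$ a cost $c(a)\in[0,L]$, with $\sum_a2^{-c(a)}\leq1$. The cost of an item means the cost of its true value.

A \emph{sieve} gives each item, independently, a uniformly random path down an infinite binary tree and a uniformly random $\mathrm{GF}(2)$-linear map from characters, written in binary, to $R$-bit hashes. The \emph{sum} of a node is the exclusive-or of the hashes of the items whose paths pass through it. The sieve's output begins with the sum of the root. Then, for $d=0,1,\ldots$, it makes $R$ sweeps over the nodes at depth $d$. In the $i$th sweep it writes the $i$th bit of the sum of each node's left child.

Suppose the server has the first $y\geq Y$ bits of this output, where $2^dR\leq y<2^{d+1}R$. Call the $g=2^{d+1}$ nodes at depth $d+1$ \emph{cells}, and let
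\[\rho=y/g\in[R/2,R)\ ,\qquad i=\lfloor2\rho\rfloor-R\ ,\qquad\kappa=(1-\delta)\rho\ .\]
The server can compute the sum of every node at depth $d$ and the first $i$ bits of the sum of every cell. It cancels the items it already knows. For each node at depth $d$, it then tries all assignments to the unknown items there that cost at most $\kappa$ in each of the two cells. It accepts one that agrees with the sums, if there is one. Any set of items has at most $2^\kappa$ assignments of cost at most $\kappa$, so depth-first search takes $2^{O(R)}$ time per node.

A cell is \emph{overloaded} if its unknown items cost more than $\kappa$. An unknown item is \emph{left over} if its cell or that cell's sibling is overloaded. Unless it accepts a wrong assignment, the server learns exactly the items that are not left over.

\begin{lem}
\label{sieve}
Suppose the unknown items and their costs are fixed before the sieve is drawn.
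\begin{enumerate}
\item[(a)] For any fixed paths, the server accepts a wrong assignment with probability at most $y\,2^{2-\delta R/2}$.
\item[(b)] Suppose the unknown items cost at most $(1-2\delta)y$ in total. Then, with probability at least $1-2^{-K}$, those left over cost at most $3\delta y$. Moreover, each item is left over with probability at most $1/2$.
\end{enumerate}
\end{lem}

\begin{pf}
An assignment that is wrong in exactly one cell agrees with the sums with probability at most $2^{-R}$. One that is wrong in both agrees with probability $2^{-R-i}$. Since $R>\rho$ and $R+i>2\rho-1$, the probability of error at a node is at most
\[2\cdot2^{\kappa-R}+2^{2\kappa-R-i}\leq2^{2-\delta\rho}\leq2^{2-\delta R/2}\ .\]
There are at most $y$ nodes at depth $d$, which proves (a).

For (b), let $j=\lceil\delta g\rceil$. The unknown items in a fixed set of $j$ cells have expected cost at most $(1-2\delta)\rho j$. By (\ref{chernoff}), they cost $\kappa j$ or more with probability at most
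\[\exp\left(-\frac{\delta^2\rho j}{2L}\right)\leq\exp\left(-\frac{\delta^3Rg}{4L}\right)=e^{-16g}\ .\]
There are at most $2^g$ such sets and $g>y/R\geq K$. Thus, with probability at least $1-2^{-K}$, every one of them costs less than $\kappa j$. In that case fewer than $j$ cells are overloaded, so they and their siblings are covered by two sets of $j$ cells. The items left over then cost at most $2\kappa j\leq2\delta y+2R\leq3\delta y$.

Finally, fix one item's path. The item costs at most $L\leq\delta\rho/2$. If it is left over, then the other unknown items in one of two particular cells cost at least $(1-2\delta)\rho+\delta\rho/2$. By (\ref{chernoff}), this has probability at most $2\exp(-\delta^2\rho/(8L))\leq2e^{-4/\delta}\leq1/2$.
\qed
\end{pf}

\begin{pf*}{PROOF of Theorem~\ref{conversion}.}
The server gives the value $a$ at position $i$ the cost
\[-\log\left((1-1/n)\,p_i(a)+2^{-L}\right)\ .\]
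Since $\sigma2^{-L}\leq1/n$, these costs meet the conditions above. The characters of $S$ cost at most $B+n\log(n/(n-1))\leq B+2$ in total.

Let $M=T/\delta$. Each segment receives an independent uniformly random offset $o\in\{0,\ldots,M-1\}$, and its $t$th character is placed in \emph{column} $o+t$. There are fewer than $(1+\delta)M$ columns. Once the server knows the earlier columns, it can compute the costs of all possible values in the next one.

The cost of a column is a sum of independent variables in $[0,L]$, one for each segment. Each character lands there with probability at most $1/M$, so the mean is at most $b=(B+2)/M$. Apply (\ref{chernoff}) with $t=\delta b+Y/2$. Since $2b+t\leq3t/\delta$, the column costs at most
\begin{equation}
\label{column}
(1+\delta)b+Y/2
\end{equation}
except with probability $\exp(-\delta Y/(6L))\leq2^{-K}$.

Each column has $K$ independent sieves, numbered from 0. In step $y$, for $y=0,\ldots,nL$, the client extends what it has sent from sieve $h$ of each column to
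\[y_h=\lceil(4\delta)^hy\rceil+Y\]
bits. After each step the server makes a fresh attempt to decode. It takes the columns in order and applies each column's sieves in order. If a column remains incomplete, it abandons the attempt. If it completes every column, it outputs the string and stops the client.

First consider the \emph{ideal} attempts, in which each sieve reveals exactly the items not left over. They depend on the offsets and paths, but not on the linear maps. Consider step
\[y=\left\lceil\frac{(1+\delta)b}{1-2\delta}\right\rceil\leq nL\ .\]
The quantity (\ref{column}) is at most $(1-2\delta)y_0$. Also $y_{h+1}\geq4\delta y_h$, so $3\delta y_h\leq(1-2\delta)y_{h+1}$. Hence, as long as the cost bound in Lemma~\ref{sieve}(b) holds for one sieve, the hypothesis of (b) holds for the next. The probability that this hypothesis holds for all $K$ sieves of a column and a given character is left over by them all is at most $2^{-K}$. The ideal attempt therefore succeeds unless one of a list of bad events occurs. There is one event for each column, each sieve and each character, and each has probability at most $2^{-K}$.

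The real attempts agree with the ideal ones until a wrong assignment is accepted. The numbers of steps, of columns and of sieves per column are each at most $2^K$, as is each $y_h$. We apply Lemma~\ref{sieve}(a) to the ideal attempts, with all offsets and paths fixed. It shows that a wrong assignment is ever accepted with probability at most $2^{4K+2-\delta R/2}\leq2^{-K}$. There are at most $2^LK/2$ columns, so the total probability of failure is at most $2^LK^22^{-K}\leq2^{-L}$.

Barring failure, the server queries the predictor only on true prefixes of segments, so $n$ queries suffice if it saves the answers. The number of bits sent up to step $y$ is at most
\begin{align*}
(1+\delta)M\left(\frac y{1-4\delta}+K(Y+1)\right)
&\leq\frac{(1+\delta)^2(B+2)}{(1-2\delta)(1-4\delta)}+O(MKY)\\
&\leq(1+20\delta)B+O(TL^3)\ .
\end{align*}
Only the first $O(L)$ edges of each path are used, so each character needs $O(L^2)$ random bits for each of its $K$ sieves. The running time is $2^{O(R)}$.
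\qed
\end{pf*}

A predictor of order $w$ can be restarted anywhere, at the price of spelling out $w$ characters. This way of segmenting a Markov source is well known (see, e.g.,~\cite{CDS06}), and it gives our main upper bound.

\begin{cor}
\label{context}
Fix $0<\epsilon<1$ and suppose $\sigma=n^{O(1)}$. There is a polynomial-time streaming protocol with the following property. If $S$ has code length $B$ under the server's predictor of order $w$, then with probability at least $1-1/n^3$ the server recovers $S$ after receiving at most $(1+\epsilon)B+O(\sqrt{nw}\log^2n)$ bits and making at most $n$ queries.
\end{cor}

\begin{pf}
Let $L=\lceil3\log(n\sigma)\rceil$ and $T=\lceil\sqrt{nw}/L\rceil$. Predict the first $w$ characters of each segment uniformly, or the whole segment if it is shorter. The resulting predictor is $T$-segmented, and the code length grows by at most $\lceil n/T\rceil w\log\sigma=O(\sqrt{nw}L^2)$. The term $O(TL^3)$ in Theorem~\ref{conversion} is of the same order.
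\qed
\end{pf}

In Adler and Maggs' setting, $S$ is drawn from the predictor's distribution and the server knows a bound $H$ on its entropy, so $\mathrm E[B]\leq H$. The server can then request the stream in batches of $\lceil\epsilon H+\sqrt{nw}\log^2n\rceil$ bits. In the expected case this takes $O(1)$ rounds and $(1+2\epsilon)H+O(\sqrt{nw}\log^2n)$ bits; the whole stream has $O(n^2\log n)$ bits, so failures contribute only $O(1)$. One more round removes all errors: the server echoes its output, and the client either confirms it or sends $S$ verbatim.

\section{Automata and asymmetric communication}
\label{automata}

Some models have unbounded contexts but few states. A \emph{probabilistic automaton} has $N$ states and an initial distribution over them. At each position it chooses a character to emit and a next state, according to a distribution that depends on the position and the current state. The characters need not determine the states. Hidden Markov models are examples, and so is Lempel--Ziv compression relative to a text $X$ held by the server. Indeed, if $S$ is a concatenation of $z$ substrings of $X$ and single characters, then an automaton of polynomial size that picks such phrases uniformly emits $S$ with probability at least $(n|X|+\sigma)^{-z}$.

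When the server has the automaton explicitly, it can skip a surprising stretch of $S$, guess the state that follows, and return to the stretch later. We combine this observation with Theorem~\ref{conversion} and with level-by-level fingerprints, which Irmak, Mihaylov and Suel~\cite{IMS05} used for file synchronization.

\begin{thm}
\label{states}
Fix $0<\epsilon<1$ and an integer $k\geq1$, and suppose $\sigma,N=n^{O(1)}$. There is a polynomial-time streaming protocol with the following property. If the server has an explicit $N$-state probabilistic automaton that emits $S$ with probability $2^{-B}$, then with probability $1-O(1/n)$ it recovers $S$ after receiving at most $(1+\epsilon)kB+O(n^{1/(k+1)}\log^3n)$ bits.
\end{thm}

\begin{pf}
We may assume $n$ is large. Let $T=\lceil n^{1/(k+1)}\rceil$, $L=\lceil\log(n\sigma N)\rceil$, $\eta=\epsilon/20$ and $\theta=\lceil L/\eta\rceil$. For $0\leq j\leq k$, cut $S$ into \emph{blocks of level $j$}, each of length $T^j$ except possibly the last. Each block has at most $T$ children on the level below, and there are at most $T$ blocks on level $k$.

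Consider the probability that the automaton, started in a given state at position $i$, begins by emitting $u$. Let $\mu_i(u)$ be its maximum over states and $\nu_i(u)\geq\mu_i(u)/N$ its average. The \emph{weight} of an interval that starts at $i$ and contains the substring $u$ of $S$ is $\log(1/\mu_i(u))$. Since $\mu_i(uu')\leq\mu_i(u)\,\mu_{i+|u|}(u')$ and $\mu_i\leq1$, disjoint intervals have total weight at most $B$. A block below level $k$ is \emph{light} if its weight is at most $\theta$, and all other blocks are \emph{heavy}. Each level below $k$ has at most $B/\theta$ heavy blocks.

The \emph{candidates} for a block starting at $i$ are the strings $u$ of its length with $\mu_i(u)\geq2^{-\theta}$. At most $N2^\theta$ strings of any one length satisfy this inequality, and their prefixes satisfy it too. The server can therefore list the candidates in polynomial time.

Each block below level $k$ has a fingerprint of $\theta+3L$ bits. On level 0 it is the character itself, padded; on the other levels it is a random linear hash. Except with probability $knN2^{-3L}=O(1/n)$, no block shares its fingerprint with one of its wrong candidates. Fix hashes with this property. A block's fingerprint now tells the server whether the block is light and, if so, what it contains.

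Let $F_j$ be the string of fingerprints on level $j<k$. Suppose the server knows the light blocks on level $j+1$, as it trivially does when $j=k-1$. It uses the following $T$-segmented predictor for $F_j$. Within a light parent, it predicts each fingerprint with certainty. Within a heavy parent, consider the maximal run of light siblings immediately before the next child. Let $x$ be its contents, possibly empty, and $i$ its starting position. The server gives the fingerprint $f$ the probability
\[\sum_u\nu_i(xu)/\nu_i(x)\ ,\]
summed over the child's candidates $u$ with fingerprint $f$. These probabilities total at most 1. (A zero denominator cannot arise on the true prefix; elsewhere we then predict uniformly.)

We apply Theorem~\ref{conversion} to $F_j$, with $\eta$ in place of $\epsilon$ and $\theta+4L$ in place of $L$. Within heavy parents, the ratios above telescope, so a maximal run of light siblings contributes at most its weight plus $\log N$ to the sum in that theorem. A heavy child contributes at most $\theta+4L$, which is less than its weight plus $4L$. The runs and heavy children are disjoint. Each run follows a heavy child or begins a heavy parent, so there are at most $2B/\theta+T$ runs. The sum is therefore at most
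\[B+4LB/\theta+L(2B/\theta+T)\leq(1+6\eta)B+TL\ .\]
Hence, except with probability $1/n$, the server recovers $F_j$ from the first $(1+\epsilon)B+O(TL^3)$ bits of its stream, and so learns the light blocks on level $j$.

The client interleaves the $k$ streams bit by bit, padding any that end. The server decodes $F_{k-1},\ldots,F_0$ in turn, and $F_0$ is $S$.
\qed
\end{pf}

We do not know whether the factor $k$ is necessary for polynomial-time protocols.

\section{Interaction and asymmetric communication}
\label{interaction}

Adler, Demaine, Harvey and P\u{a}tra\c{s}cu~\cite{ADHP06} and Gagie~\cite{Gag05} proved lower bounds by limiting what the server sends. We let the server send and compute as much as it likes, and limit only its queries to the predictor. The client makes no queries. A round is a transmission by the server followed by a self-delimiting reply from the client. The bound holds even when $S$ is drawn from the predictor's own distribution, so it also applies to guarantees for individual strings. Like Gagie's proof, ours shows that too good a protocol would compress random data. Describing an object by the indices of successful queries is a standard technique in black-box cryptography (see, e.g.,~\cite{GT00}).

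\begin{thm}
\label{lower_bound}
There are constants $c,C>0$ for which the following holds. Let $2\leq w\leq n\leq q$ and $r\geq1$ be integers with $r\log q\leq cw$. Consider the predictors of order $w$ for $n$-bit strings whose distributions have entropy at most
\[C\,r\sqrt{n/w}\,\log q\ .\]
Suppose that, for each of them, a randomized protocol transmits a sample correctly with probability at least $2/3$, using at most $r$ rounds and $q$ queries in the expected case. Then, for one of them, the client is expected to send at least $c\sqrt{nw}$ bits.
\end{thm}

If $q=n^{O(1)}$ and $r=o(w/\log n)$, then these entropies are $o(\sqrt{nw})$. Thus no such protocol achieves $O(H)+o(\sqrt{nw})$ bits. Some restriction on $w$ is needed: when $w=O(\log n)$ the server can tabulate the predictor and use Theorem~\ref{states}.

The hard predictors are deterministic except for short random bursts at hidden places. We show that a round gets the server past few bursts in any long stretch of $S$. It must therefore restart in most stretches, and each restart costs the client $\Omega(w)$ bits.

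\begin{pf}
Assume the client is always expected to send fewer than $c\sqrt{nw}$ bits. We cut the protocol off if it would exceed $r'=20r$ rounds, $20q$ queries or $m=\lfloor20c\sqrt{nw}\rfloor$ bits from the client, whatever answers the server receives. By Markov's Inequality, it still succeeds with probability more than $1/2$ for each predictor in the class. Let $q'=20q+n$ and
\[D=4\lceil\log(q'+1)\rceil\ ,\qquad
v=\left\lfloor\frac w{4D}\right\rfloor\ ,\qquad
\ell=\left\lfloor\frac{\sqrt{nw}}{4D}\right\rfloor\ ,\]
\[z=\left\lfloor2\sqrt{n/w}\right\rfloor\ ,\qquad
\pi=\frac{32(r'+1)}\ell\ .\]
If $c$ is small enough, then $v\geq1$, $\pi\leq1$ and
\begin{equation}
\label{parameters}
\ell D\geq\sqrt{nw}/8\geq4m+20\ ,\qquad zvD\geq\sqrt{nw}/8\geq4m+20\ .
\end{equation}
Also $D\geq8$ and $n'=z(\ell+v)D\leq n$.

\emph{The predictors.} The first $n'$ bits of $S$ form $D$-bit blocks $X_1,X_2,\ldots$, grouped into $z$ \emph{zones} of $\ell+v$ consecutive blocks. The remaining bits are always 0. The \emph{context} of block $j$ is $C_j=(X_{j-v},\ldots,X_{j-1})$, where blocks with nonpositive indices are zero.

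Choose a table $F$ with a row for each block and an entry $F(j,u)$ for each possible context $u$. Independently, each entry is $*$ with probability $\pi$ and otherwise a uniformly random block. The predictor makes $X_j$ uniform if $F(j,C_j)=*$, and equal to $F(j,C_j)$ otherwise. It has order at most $(v+1)D\leq w$. Each query can be answered from one entry of $F$, and we give the server that whole entry.

Averaged over $F$, the entropy is $\pi n'\leq256(r'+1)D\sqrt{n/w}$. For $C$ large enough, the predictor is therefore in our class with probability at least $9/10$. The protocol thus succeeds with overall probability at least $0.45$.

Generating $S$ inspects one entry in each row, chosen independently of that row. We therefore get the same joint distribution of $S$ and $F$ as follows. Choose, all independently, uniform blocks $X_j$, bits $\beta_j$ that equal 1 with probability $\pi$, and a table $F_0$ distributed as $F$. Obtain $F$ by overwriting entry $(j,C_j)$ of $F_0$ with $*$ if $\beta_j=1$ and with $X_j$ if not. By averaging, we can fix $F_0$ and the protocol's random bits so that the probability of success, over $X$ and $\beta$, is at least $0.45$.

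A query $(j,u)$ is a \emph{hit on row $j$} if $u=C_j$. Otherwise it is a \emph{miss}, and its answer is the fixed value $F_0(j,u)$. We make the server finish by querying every context of its output. It then makes at most $q'$ queries, and it hits every row whenever it succeeds.

\emph{Few blocks are guessed.} Call block $j$ \emph{guessed} if it appears in the context of a hit made while row $j$ has not yet been hit. Let $G$ be the number of guessed blocks. We claim
\begin{equation}
\label{guessed}
\Pr[GD\geq2m+10]\leq1/16\ .
\end{equation}

Fix $\beta$. Say a block is known once it has appeared in the context of a hit or its row has been hit. (The blocks with nonpositive indices are always known.) Say a hit is lucky if its context contains an unknown block. The unknown blocks in lucky hits are exactly the guessed ones, so there are at most $G$ lucky hits. We store $X$ as the client's bits, padded to length $m$; the serial numbers of the lucky hits, followed by 0, in $D/4$ bits each; and the blocks that are not guessed, in the order they become known, followed by those that never do.

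To recover $X$, we run the server. If all blocks in a query's true context are known, then we can tell whether it is a hit. Otherwise it is a hit exactly when it is listed, and then it supplies the missing blocks. At a hit on row $j$ we read $X_j$ from storage if it is unknown, and answer using $\beta_j$. When $GD\geq2m+10$, this description has at most
\[m+(G+1)D/4+n'-GD\leq n'+m-GD/2\leq n'-5\]
bits. There are fewer than $2^{n'-4}$ such descriptions, which proves (\ref{guessed}).

\emph{Few zones are crossed without a jump.} A hit on row $j$ is a \emph{jump} in a zone if rows $j-v,\ldots,j$ lie in that zone and none of rows $j-v,\ldots,j-1$ has been hit before. A zone with a jump contains at least $v$ guessed blocks. Call a zone \emph{crossed} if all its rows are hit and it has no jump. We claim each zone is crossed with probability at most $1/8$.

Renumber the rows so that the zone consists of rows $1,\ldots,\ell+v$. Fix $X_j$ and $\beta_j$ for all $j\notin\{1,\ldots,\ell\}$. This fixes the answers to all queries outside the zone. We run the protocol against a simulator that answers the other queries using a pointer $t$, initially 1. When the pointer arrives at $t$, the simulator inspects $\beta_t$ and advances the pointer immediately if $\beta_t=0$. The simulation ends if the pointer reaches $\ell+1$. A query $(j,u)$ in the zone is treated as follows.
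\begin{itemize}
\item If $j\leq t$, it is answered correctly. This requires only $X_1,\ldots,X_{t-1}$ and $\beta_1,\ldots,\beta_t$, because the pointer rests only where $\beta_t=1$.
\item If $t<j\leq t+v$, then $X_t$ is compared with the corresponding block of $u$. If they differ, the query is answered as a miss. If they agree, the pointer advances and the query is considered again.
\item If $j>t+v$, it is answered as a miss.
\end{itemize}
Only the third case can give a wrong answer. The first time it does, all earlier hits in the zone were on rows at most $t$, so the query is a jump in the real run. If the zone is crossed, then the simulation therefore follows the real run until it ends. Since row $\ell+1$ is hit, the pointer must reach $\ell+1$. It suffices to bound the probability of this event.

When the pointer arrives at $t\leq\ell$, imagine that $\beta_t=1$ and that every comparison with $X_t$ fails. Let $\Lambda_t$ be the list of blocks that would be compared with $X_t$ before the client next transmits or the run ends. It has at most $q'$ entries. It is determined by $X_1,\ldots,X_{t-1}$, $\beta_1,\ldots,\beta_{t-1}$ and the client's bits so far. Call a position $t$ at which the pointer arrives \emph{covered} if $X_t\in\Lambda_t$, and \emph{uncovered} otherwise. If the pointer reaches $\ell+1$, then at least $\ell/2$ positions are of one kind.

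If $t$ is uncovered and $\beta_t=1$, then the pointer is still at $t$ when the client next transmits or the run ends. This happens for at most $r'+1$ positions. The event that $t$ is uncovered depends only on $X$ and $\beta_1,\ldots,\beta_{t-1}$, so it is independent of $\beta_t$. The expected number of uncovered positions is therefore at most $(r'+1)/\pi=\ell/32$. There are at least $\ell/2$ of them with probability at most $1/16$.

For the covered positions, fix $\beta$. We store $X_1,\ldots,X_\ell$ as the client's bits in the simulation, padded to length $m$, followed by a flag and a record for each $t$. The record is the index of $X_t$ in $\Lambda_t$, in $D/4$ bits, if $t$ is covered; otherwise it is $X_t$ itself. We recover the blocks by running the server and the simulator, computing $\Lambda_t$ and reading the record for $t$ when the pointer arrives there. If at least $\ell/2$ positions are covered, then by (\ref{parameters}) the description has at most
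\[m+\ell+\ell D-\tfrac38\ell D\leq\ell D+m-\tfrac14\ell D\leq\ell D-5\]
bits. This too has probability at most $1/16$, which proves the claim.

\emph{Conclusion.} By Markov's Inequality, at least $z/2$ zones are crossed with probability at most $1/4$. If the protocol succeeds and fewer are crossed, then at least $z/2$ zones have jumps. In that case $GD\geq zvD/2\geq2m+10$, by (\ref{parameters}). By (\ref{guessed}), the protocol succeeds with probability at most $1/4+1/16<0.45$, a contradiction.
\qed
\end{pf}

The limit on rounds in Theorem~\ref{lower_bound} is itself tight to within a factor of $O(\log n)$, for polynomially many queries. To show this, we use Gagie's idea of sending only the likely continuations~\cite{Gag05} at many places in $S$ at once. We start at a new place only when the characters already sent can pay for it.

\begin{thm}
\label{many_rounds}
Fix $0<\epsilon<1$ and suppose $\sigma=n^{O(1)}$. There is a deterministic, error-free, polynomial-time protocol with the following property. If $S$ has code length $B$ under the server's predictor of order $w$, then the client sends at most $(1+\epsilon)B+O(\log n)$ bits, in $O(w\log\sigma+\log n)$ rounds.
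\end{thm}

\begin{pf}
Let $L=\lceil\log(n\sigma)\rceil$, $\theta=\lceil4L/\epsilon\rceil$, $A=w\lceil\log\sigma\rceil+\theta+2L$ and $J=\lceil2A/(\epsilon\theta)\rceil$. The positions the server does not yet know form intervals, which we call gaps. Initially there is one. We maintain the invariant that the server knows the $w$ characters before each gap, or all of them if there are fewer.

In each round and for each gap, the server lists the strings no longer than the gap that have conditional probability at least $2^{-\theta}$ at its start. There are at most $(n+1)2^\theta$, including the empty string, and depth-first search finds them in polynomial time. The client names the longest one that is a prefix of the gap's contents, and adds the next character if the gap has one. This reply takes at most $\theta+2L$ bits. Unless it closes the gap, it reveals characters that contribute more than $\theta$ to $B$. Hence at most $B/\theta$ replies do not close their gaps.

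At the end of every $J$th round, the client also \emph{splits} each remaining gap by sending its middle $w$ characters, or all of it if it is shorter. This preserves the invariant and at least halves the length of the longest gap. The number of rounds is therefore at most $J(\log n+1)=O(w\log\sigma+\log n)$.

Each split follows $J$ replies that did not close that gap, so there are at most $B/(J\theta)$ splits. Each adds at most one gap, so the number of closing replies is at most one more than the number of splits. A split and a closing reply together take at most $A$ bits. In total, the client sends at most
\[\frac B\theta(\theta+2L)+\frac B{J\theta}A+\theta+2L\leq(1+\epsilon)B+O(\log n)\]
bits.
\qed
\end{pf}

\end{document}
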